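# Marketing resource allocation over unknown social networks: the optimal survey size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two marketers compete for consumers whose opinions follow linear consensus dynamics, as in the model of Varma, Morărescu, Lasaulce and Martin. We ask how much of the network they must explore to play an equilibrium up to an expected error $\varepsilon$, measured as a fraction of the whole market. For one campaign with combined budget $B\ge1$, we show that $O(B/\varepsilon^{3/2})$ random referral chains suffice on every weighted directed graph, whatever the number of consumers. For $K$ campaigns planned in advance, on a graph that may change between campaigns, the order becomes $B\min\{\sqrt K/\varepsilon^{3/2},1/\varepsilon^2\}$, up to a factor $\log^2(K/\varepsilon)$. For small $\varepsilon$, both orders are necessary in the worst case over large networks, provided that the interaction rate per period may exceed an absolute constant. Under the same conditions, choosing adaptively whom to interview saves only a constant factor for one campaign, and at most the logarithmic factor for several.

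## I. Introduction

Targeted advertising relies on the fact that a few consumers sway many others. Brands pay video bloggers, and political parties court local figures. Before any money is spent in this way, the influential consumers have to be found, and finding them has a cost.

Varma, Morărescu, Lasaulce and Martin [1] model this competition as a game between two firms. They prove that the Nash equilibrium (NE) is unique and express it through the agent influence power (AIP). They also measure the gain of targeting (GoT) over uniform broadcasting. They point out that this gain requires an investment in learning the network and the opinions, but they do not quantify it. The later work on repeated campaigns [2], [3] and on equilibrium computation [4] also takes the network as known.

Incomplete network data has mostly been studied for a single decision maker. Reverse sampling underlies fast algorithms for seeding a cascade [5]. Eckles *et al.* [6] select $k$ seeds among $N$ agents from a number of observed cascades that is quadratic in $k$ and polylogarithmic in $N$. Their guarantee has a factor $1-1/e$ and an additive loss $\varepsilon N$. Other guarantees assume a random graph model [7], [8]. Random walks have been used to estimate opinions [9] and to set prices common to all agents [10], but not, in those works, to divide a budget among the agents. General bounds for sampled saddle-point problems [11] give fast rates in terms of a modulus of strong concavity. In the game of [1], written in market shares, this modulus is at most of order $1/N$.

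In this paper, a firm learns by *referral chains*. It picks a random consumer, asks whom that consumer listens to, and follows the answers. It then solves the game in which the population is replaced by its $m$ chains.

There are three contributions. For the game of [1], we obtain a **guarantee that does not depend on the network**: a firm with budget $B_i\le m$ has expected regret at most $3(B_i/m)^{2/3}$ (Theorem 1). We then bound the **equilibrium error for any number of campaigns** planned in advance (Theorem 2). Finally, we prove a **worst-case lower bound for every adaptive survey** (Theorem 3), for small $\varepsilon$ and an interaction rate above an absolute constant. It matches the upper bound up to a constant for one campaign. For several campaigns on a changing graph, it matches up to a logarithmic factor.

Several tools are borrowed. The representation of opinions by backward walks is classical (see, e.g., [12]), and the concavity of the multi-campaign game is due to Etesami [3]. Our rounding argument is in the spirit of Maurey's method [13], and we use symmetrization and convex concentration [14]. The lower bound uses Assouad's method [15], with the divergence decomposition familiar from bandit problems [16].

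**Notation.** We write $|a|$ for the $\ell_1$ norm of a vector and $z_+=\max\{z,0\}$. The rival of Firm $i$ is $-i$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Problem statement

### A. External and internal influence models

There are $N$ agents. Agent $n$ has an opinion $x_n(t)\in[0,1]$ in favor of Firm 1, with initial value $x_n^0$. Campaigns take place at the times $t_k=(k-1)T$, for $k=1,\dots,K$. A pair $j=(k,n)$ is called a *slot*, and Firm $i$ spends $a_{i,j}\ge0$ on it. As in [1],

$$x_n(t_k^+)=\frac{x_n(t_k)+a_{1,j}}{s_j},\qquad s_j:=1+a_{1,j}+a_{2,j}.\tag{1}$$

During period $k$, that is, on $(t_k,t_{k+1}]$, the opinions obey $\dot x=-L_kx$. Here $L_k$ is the Laplacian of a weighted directed graph, in which $n$ *listens to* $n'\neq n$ with weight $-(L_k)_{nn'}$. The matrix $P_k=\exp(-L_kT)$ is stochastic. We denote by $\tau$ an upper bound on $T(L_k)_{nn}$ for all $k,n$, and call it the interaction rate per period.

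### B. Revenue model

Given a probability vector $w$ on the periods, the market shares and utilities are

$$S_1(a)=\sum_{k=1}^K\frac{w_k}{N}\sum_{n=1}^Nx_n(t_{k+1}),\qquad S_2=1-S_1,\qquad u_i(a)=S_i(a)-\lambda_i|a_i|,$$

where $a=(a_1,a_2)$ and $\lambda_i\ge0$.

Firm $i$ chooses its plan $a_i$ in a nonempty compact convex set $\mathcal A_i$ of nonnegative vectors with $|a_i|\le B_i$. We assume that lowering an expenditure preserves feasibility. This covers total budgets, budgets per campaign and caps per agent. We put $B=B_1+B_2$.

For $K=1$, this is the game of [1] with utilities rescaled to market shares. The AIP is then $\rho=\mathbf 1^\top P_1$.

### C. Information model

The firms know $N,K,T,w$, the action sets and the costs. They know neither the Laplacians nor $x^0$. An *interview* of agent $n$ about period $k$ reveals $x_n^0$ and the $n$-th row and column of $L_k$. All interviews precede the first campaign.

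**Definition 1 (Referral chain).** Draw $\kappa$ according to $w$, and draw an agent $n_{\kappa+1}$ uniformly. For $k=\kappa,\dots,1$, draw $n_k$ according to row $n_{k+1}$ of $P_k$. The chain $\omega$ consists of the slots $j_k=(k,n_k)$, $1\le k\le\kappa$, and the opinion $x^0_{n_1}$.

To draw $n_k$, one runs the continuous-time walk with generator $-L_k$ for time $T$ and interviews the agents it visits. Only rows of $L_k$ are needed. The number of jumps is stochastically dominated by a Poisson variable of mean $\tau$, so a chain costs at most $K(1+\tau)$ interviews on average. For $K=1$, a chain returns agent $n$ with probability $\rho_n/N$.

### D. Game-theoretic formulation of the problem

**Definition 2 (Equilibrium error).** The regret of Firm $i$ is $R_i(a)=\max_{a_i'\in\mathcal A_i}u_i(a_i',a_{-i})-u_i(a)$. The equilibrium error is $R(a)=R_1(a)+R_2(a)$.

Let $W(a)=S_1(a)-\lambda_1|a_1|+\lambda_2|a_2|$. Then

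$$R(a)=\max_{a_1'}W(a_1',a_2)-\min_{a_2'}W(a_1,a_2'),\tag{2}$$

so the NE are the saddle points of $W$. Our problem is to find how many chains, or interviews, are needed to produce a profile $a$ with $\mathbb E R(a)\le\varepsilon$.

## III. Game-theoretic analysis

### A. The sampled game

Apply (1) along a chain, by setting $y_0=x^0_{n_1}$ and $y_k=(y_{k-1}+a_{1,j_k})/s_{j_k}$. Put $F(a;\omega)=y_\kappa$. Unrolling the recursion gives $1-F=\sum_{l=0}^\kappa\varphi_l$, where

$$\varphi_0=(1-x^0_{n_1})\prod_{k=1}^\kappa s_{j_k}^{-1},\qquad \varphi_l=a_{2,j_l}\prod_{k=l}^\kappa s_{j_k}^{-1}\quad(l\ge1).\tag{3}$$

For a slot of the chain, define

$$G_{j_k}(a;\omega)=\sum_{l\le k}\varphi_l=(1-y_k)\prod_{k'>k}s_{j_{k'}}^{-1}.\tag{4}$$

For every other slot, put $G_j=0$. Then $0\le G_j\le1$ and $\partial F/\partial a_{1,j}=G_j/s_j$.

Given independent chains $\omega_1,\dots,\omega_m$, the *sampled game* is obtained by replacing $S_1$ with $\hat S_1=\frac1m\sum_vF(\cdot\,;\omega_v)$. We write $\hat G_j$ for the sample mean of $G_j$ and $\bar G_j$ for its expectation.

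**Lemma 1.** We have $S_1(a)=\mathbb EF(a;\omega)$. In both the true and the sampled game, each utility is concave in the firm's own plan, and a pure NE exists.

*Proof.* The update (1) is affine in the opinion. Induction on $k$ therefore gives $\mathbb E[y_k\mid \kappa,n_{k+1}]=x_{n_{k+1}}(t_{k+1})$, which proves the first claim. Each term in (3) is a nonnegative multiple of a log-convex function of $a_1$. Hence $F$ is concave in $a_1$, and by symmetry it is convex in $a_2$. The minimax theorem gives a saddle point in both games. ∎

Spending on an unsampled slot does not change $\hat S_1$. The sampled game can thus be solved with at most $Km$ variables per firm, whatever $N$ is.

For a deviation from $a_1$ to $a_1'$, we use throughout the notation

$$\delta_j=a_{1,j}'-a_{1,j},\qquad r_j=\delta_j/s_j>-1,$$

and we note that $\sum_j|r_j|\le2B_1$. If $a_1$ is a best response to $a_2$ in the sampled game, the first-order condition reads

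$$\sum_j\hat G_j(a)\,r_j\le\lambda_1\sum_j\delta_j.\tag{5}$$

The next lemma bounds the gain from a deviation by a sum over slots, although the campaigns interact.

**Lemma 2.** Let $\Lambda\in[1,\infty]$ and $f(r)=\min\{\log(1+r),\Lambda\}$. For every chain,

$$F(a_1',a_2;\omega)-F(a;\omega)\le\sum_jG_j(a;\omega)f(r_j)+e^{-\Lambda}.$$

*Proof.* Let $\mathcal C_l$ be the set of slots in the product defining $\varphi_l$. The deviation turns $\varphi_l$ into $\varphi_l'=\varphi_l\prod_{j\in\mathcal C_l}(1+r_j)^{-1}$. Let $\varphi_l^0$ be the value of this term when Firm 1 spends nothing. We claim that

$$\varphi_l-\varphi_l'-\varphi_l\sum_{j\in\mathcal C_l}f(r_j)\le\varphi_l^0e^{-\Lambda}.\tag{6}$$

If $\log(1+r_j)\le\Lambda$ for all $j\in\mathcal C_l$, the left side is nonpositive, because $1-e^{-z}\le z$.

Otherwise, put $Y=\sum_{j\in\mathcal C_l}\log\big(s_j/(1+a_{2,j})\big)$, so that $\varphi_l=\varphi_l^0e^{-Y}$. Since $1+r_j\ge(1+a_{2,j})/s_j$ and some $f(r_j)$ equals $\Lambda$, we have $\sum_{j\in\mathcal C_l}f(r_j)\ge\Lambda-Y$. The left side of (6) is then at most $\varphi_l^0e^{-Y}(1+Y-\Lambda)\le\varphi_l^0e^{-\Lambda}$.

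To finish, sum (6) over $l$ and use (4) and $\sum_l\varphi_l^0\le1$. ∎

### B. Equilibrium error for a single campaign

For $K=1$, the sampled game is the game of [1] with each AIP replaced by a multiple of the number of referrals to that agent. When $m\ll N$, most of these estimates are zero. The resulting allocation is nevertheless nearly optimal.

**Theorem 1.** Let $K=1$ and $m\ge B_i>0$. For every network and all initial opinions,

$$\mathbb E\sup_aR_i(a)\le3\,(B_i/m)^{2/3},$$

where the supremum is over all profiles in which $a_i$ is a best response to $a_{-i}$ in the sampled game.

*Proof.* Take $i=1$. Let $p_n=\rho_n/N$, and let $\hat p_n$ be the fraction of chains that return $n$. Put $\zeta_n=(1-x_n^0+a_{2,n})/s_n\in[0,1]$. A deviation changes $S_1$ by $\sum_np_n\zeta_nr_n/(1+r_n)$, and $\hat G_n=\hat p_n\zeta_n$. By (5), for any $t>0$, it changes $u_1$ by at most

$$\sum_n\zeta_n\Big[\frac{p_nr_n}{1+r_n}-\hat p_nr_n\Big]\le2tB_1+\sum_ne_n,$$

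where

$$e_n=\sup_{r>-1}\Big[\frac{p_nr}{1+r}-\hat p_nr-t|r|\Big]\ge0.$$

Let $q_n\ge0$ be the point of $[\hat p_n-t,\hat p_n+t]$ closest to $p_n$. Then $-\hat p_nr-t|r|\le-q_nr$, and the inequality of arithmetic and geometric means gives $e_n\le(\sqrt{p_n}-\sqrt{q_n})^2$. Take $t=\theta/m$ with $\theta\ge1$, and distinguish two cases.

If $p_n\ge1/m$, use $(|z|-t)_+\le z^2/(4t)$ to get

$$e_n\le\frac{(|\hat p_n-p_n|-t)_+^2}{p_n}\le\frac{(\hat p_n-p_n)^4}{16t^2p_n}.$$

The fourth central moment of $\hat p_n$ is at most $3p_n^2/m^2+p_n/m^3\le4p_n^2/m^2$. Hence $\mathbb Ee_n\le p_n/(4\theta^2)$.

If $p_n<1/m$, then $p_n<t$. So either $q_n=p_n$ or $q_n=\hat p_n-t>p_n$, and

$$e_n\le(\hat p_n-t)_+\le\frac{4\hat p_n^3}{27t^2}.$$

Here $\mathbb E(m\hat p_n)^3\le5mp_n$, so $\mathbb Ee_n\le p_n/\theta^2$.

The $e_n$ do not depend on $a$. The expected supremum is therefore at most $2\theta B_1/m+\theta^{-2}$, and we choose $\theta=(m/B_1)^{1/3}$. ∎

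### C. Equilibrium error for several campaigns

With several campaigns, the weight $G_j$ of a slot depends on the spending at other slots. That spending is itself fitted to the sample. We therefore need a bound that is uniform over plans and does not involve $N$. In this subsection, $1\le B\le m$ and

$$\Lambda=\log(4Km/B)>1.$$

A *marking* $\chi$ gives each slot a mark in $\{0,1,2\}$, and $\|\chi\|$ is its number of nonzero marks. Under the law $\pi_a$, the marks are independent. Slot $j$ receives mark $i\in\{1,2\}$ with probability $a_{i,j}/s_j$, and mark $0$ with probability $1/s_j$. Define

$$\varphi_0(\chi)=(1-x_{n_1}^0)\,\mathbb 1\{\chi_{j_k}=0\ \forall k\},\qquad\varphi_l(\chi)=\mathbb 1\{\chi_{j_l}=2,\ \chi_{j_k}=0\ \forall k>l\}\quad(l\ge1).$$

Put $F(\chi;\omega)=1-\sum_l\varphi_l(\chi)$ and $G_{j_k}(\chi;\omega)=\sum_{l\le k}\varphi_l(\chi)$, with $G_j=0$ off the chain. These numbers lie in $[0,1]$ and depend only on the marks along $\omega$. The slots of a chain are distinct, so (3) gives

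$$F(a;\omega)=\mathbb E_{\chi\sim\pi_a}F(\chi;\omega),\qquad G_j(a;\omega)=\mathbb E_{\chi\sim\pi_a}G_j(\chi;\omega).\tag{7}$$

**Lemma 3.** Fix a set of at most $2Km$ slots. Let $X_\chi$ be random variables indexed by the markings of this set, with $\mathbb Ee^{X_\chi}\le2$. Then

$$\mathbb E\sup_a\mathbb E_{\chi\sim\pi_a}X_\chi\le3B\Lambda.$$

*Proof.* We have $\sum_\chi e^{-\Lambda\|\chi\|}\le(1+2e^{-\Lambda})^{2Km}\le e^B$. By Jensen's inequality, $\mathbb E\max_\chi(X_\chi-\Lambda\|\chi\|)\le B+\log2$. Moreover, $\mathbb E_{\chi\sim\pi_a}\|\chi\|\le B$ for every $a$. The total is at most $B\Lambda+B+\log 2\le3B\Lambda$. ∎

For $g,h\ge0$ and $\theta>0$, with $f$ as in Lemma 2, let

$$d(g,h)=\sup_{r>-1}\big[gf(r)-hr-\theta|r|\big].$$

This function is convex in $(g,h)$, and $d(0,0)=0$.

**Lemma 4.** If $z=g-h$ and $\nu=g+h>0$, then

$$d(g,h)\le\psi(z,\nu):=\frac{4(|z|-\theta)_+^2+16\Lambda\,\mathbb 1\{\nu>\theta\}\,(|z|-\nu/4)_+^2}{\nu}.$$

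*Proof.* If $|z|\le\theta$, then $d=0$, because $f(r)\le r$.

Suppose that $\theta<|z|\le\nu/2$. Let $h'$ be the point of $[h-\theta,h+\theta]$ closest to $g$. It lies between $g$ and $h$, so $h'\ge\nu/4$. Hence

$$d\le\sup_r\,[g\log(1+r)-h'r]=g\log\frac g{h'}-g+h'\le\frac{(g-h')^2}{h'}\le\frac{4(|z|-\theta)^2}{\nu}.$$

In the remaining case, $\nu\ge|z|>\theta$ and $|z|-\nu/4>\nu/4$. Then $d\le g\Lambda+h\le\Lambda\nu\le\psi(z,\nu)$. ∎

We also use the convex concentration inequality [14, Th. 6.10], rescaled to signs. If $\sigma$ is uniform on $\{-1,1\}^m$ and $\Phi:\mathbb R^m\to\mathbb R$ is convex and $A$-Lipschitz for the Euclidean norm, then

$$\mathbb P\big(\Phi(\sigma)>\mathbb E\Phi(\sigma)+y\big)\le e^{-y^2/(8A^2)}\qquad(y>0).\tag{8}$$

**Theorem 2.** Let $1\le B\le m$ and $\beta=B/m$. For every sequence of graphs and all initial opinions,

$$\mathbb E\sup_aR(a)\le\min\Big\{C\big(K^{1/3}\beta^{2/3}+K\beta\Lambda^2\big),\ 5\sqrt{\beta\Lambda}\Big\},$$

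where the supremum is over the NE of the sampled game.

*Proof.* Let $\omega_1',\dots,\omega_m'$ be an independent copy of the sample, and let $\sigma$ be a vector of independent uniform signs. Exchanging $\omega_v$ and $\omega_v'$ whenever $\sigma_v=-1$ preserves the joint law of the chains. Once the $2m$ chains are fixed, only the marks of at most $2Km$ slots matter.

*Step 1: the second bound.* Put $U_\chi=\sum_v\sigma_v\big(F(\chi;\omega_v')-F(\chi;\omega_v)\big)$. By Jensen's inequality and (7),

$$m\,\mathbb E\sup_a|S_1(a)-\hat S_1(a)|\le\mathbb E\sup_a\mathbb E_{\chi\sim\pi_a}|U_\chi|.$$

Conditionally on the chains, $X_\chi=t|U_\chi|-t^2m/2$ satisfies $\mathbb Ee^{X_\chi}\le2$ for any $t>0$. By Lemma 3, the right side is at most $3B\Lambda/t+tm/2$, whose minimum over $t$ is $\sqrt{6B\Lambda m}$. By (2), every sampled NE has $R\le2\sup|S_1-\hat S_1|$. Since $2\sqrt6<5$, the second bound follows.

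*Step 2: reduction to a sum over slots.* Take $\theta=(K/\beta)^{1/3}\ge1$. If $a_1$ is a sampled best response to $a_2$, Lemma 2 and (5) give

$$R_1(a)\le2\theta\beta+e^{-\Lambda}+\frac1m\sum_jd\big(m\bar G_j(a),m\hat G_j(a)\big).\tag{9}$$

For a marking $\chi$, write $Y_{vj}=G_j(\chi;\omega_v)$ and $Y_{vj}'=G_j(\chi;\omega_v')$. By (7), the argument of $d$ in (9) is the mean of $(\sum_vY_{vj}',\sum_vY_{vj})$ over the second sample and over $\chi\sim\pi_a$. Define

$$z_j(\sigma)=\sum_v\sigma_v(Y_{vj}'-Y_{vj}),\qquad\nu_j=\sum_v(Y_{vj}'+Y_{vj}),\qquad\Psi_\chi=\sum_{j:\,\nu_j>0}\psi(z_j(\sigma),\nu_j).$$

Convexity of $d$, Lemma 4 and the exchange of chains yield

$$\mathbb E\sup_a\sum_jd\big(m\bar G_j(a),m\hat G_j(a)\big)\le\mathbb E\sup_a\mathbb E_{\chi\sim\pi_a}\Psi_\chi,\tag{10}$$

with both suprema over all profiles. In Steps 3 and 4 we condition on the chains.

*Step 3: the mean of $\Psi_\chi$.* Since $\sum_v(Y_{vj}'-Y_{vj})^2\le\nu_j$, Khintchine's inequality gives $\mathbb Ez_j^4\le3\nu_j^2$ and $\mathbb Ez_j^8\le105\nu_j^4$. We also have

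$$(|z|-\theta)_+^2\le\frac{z^4}{16\theta^2},\qquad(|z|-\nu/4)_+^2\le\frac{4^6z^8}{\nu^6}.$$

Consequently,

$$\mathbb E\psi(z_j,\nu_j)\le\frac{\nu_j}{\theta^2}+\frac{C\Lambda\,\mathbb 1\{\nu_j>\theta\}}{\nu_j^3}\le\nu_j\Big(\frac1{\theta^2}+\frac{C\Lambda}{\theta^4}\Big).$$

Now $\sum_j\nu_j\le2Km$ and $\Lambda=\log(4\theta^3)\le2\theta^2$. Hence $\mathbb E\Psi_\chi\le CKm/\theta^2$ for every $\chi$.

*Step 4: uniformity over plans.* The map $\sigma\mapsto\sqrt{\Psi_\chi}$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. For $\xi\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$\sum_{j:\,\nu_j>0}\frac{z_j(\xi)^2}{\nu_j}\le\sum_v\xi_v^2\sum_j(Y_{vj}'+Y_{vj})\le2K\sum_v\xi_v^2.$$

The map is thus $A$-Lipschitz with $A^2=40K\Lambda\ge2K(4+16\Lambda)$. Put

$$X_\chi=\frac{\big(\sqrt{\Psi_\chi}-\mathbb E\sqrt{\Psi_\chi}\big)_+^2}{16A^2}.$$

By (8), $\mathbb P(X_\chi>y)\le e^{-2y}$, so $\mathbb Ee^{X_\chi}\le2$. Also, $\Psi_\chi\le2\mathbb E\Psi_\chi+32A^2X_\chi$. Step 3 and Lemma 3 now bound (10) by $CKm/\theta^2+CKB\Lambda^2$.

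Insert this bound in (9), and use $\theta\beta=K/\theta^2=K^{1/3}\beta^{2/3}$ and $e^{-\Lambda}\le\beta$. This proves the first bound for $R_1$. The argument for $R_2$ is symmetric. ∎

The regret bounds above use the rival only through its expenditure on each slot. They therefore also hold for each firm in a market with more than two firms, where $s_j$ is one plus the total expenditure and $B$ is the combined budget.

### D. A lower bound for every survey

A referral chain ignores most of what an interview reveals, and it does not adapt to earlier answers. We now construct networks on which neither refinement helps.

Let $B\ge1$, $\tau\ge8$ and $\varepsilon_0=2^{-22}$. Assume for now that $K\varepsilon\le\varepsilon_0$, and set

$$\eta_0=64\sqrt{\varepsilon/K},\qquad H=\Big\lfloor\frac B{2K\eta_0}\Big\rfloor,\qquad\eta=\frac B{2KH},\qquad h=\lfloor\tau/4\rfloor.$$

Then $H\ge1$, $\eta_0\le\eta\le2\eta_0$ and $K\eta\le1/16$. Choose a rational $\Delta\in[\eta,2\eta]$, so that $\Delta\le1/8$, and put

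$$Q=\frac{HK}{172\Delta^2}\ge\frac B{1376\,\eta^3}\ge cB\,(K/\varepsilon)^{3/2}.\tag{11}$$

Finally, choose an integer $D\ge\max\{8,Q+Q/\Delta\}$ such that $(\frac12+\Delta)D$ is an integer.

All initial opinions equal $1/2$, the costs $\lambda_i$ vanish, and $w_K=1$. Each firm may spend $H\eta$ in each campaign, so $B_1=B_2=B/2$. By symmetry and Lemma 1, a firm that knows the network can secure the share $1/2$.

The agents form $H$ groups. Group $g$ contains *ordinary* agents and, for each period $k$, a separate *unit* $(k,g)$. A unit consists of two leaders, labeled $+$ and $-$, and $D$ *ladders*. A ladder has agents $(l,\varsigma)$ with $0\le l\le h$ and $\varsigma=\pm1$. It also has hidden *switches* $b_1,\dots,b_h\in\{\pm1\}$, whose product is its *parity*. The links of group $g$ in period $k$ are as follows.

- Each agent outside unit $(k,g)$ listens to agent $(0,+)$ of each ladder of that unit, with weight $\tau/(TD)$.
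- In each ladder of the unit, $(l-1,\varsigma)$ listens to $(l,\varsigma b_l)$, and $(h,\varsigma)$ listens to leader $\varsigma$. These links have weight $\tau/T$.
- The two leaders of the unit listen to nobody.

Independently for each unit, draw a uniform sign $\xi_{k,g}$. The leader with this label is called *favored*. Give parity $\xi_{k,g}$ to a uniformly chosen set of $(\frac12+\Delta)D$ ladders, and the opposite parity to the others. Then draw the switches uniformly, subject to these parities.

All groups have the same number of ordinary agents, and any leftover agents are isolated. For every sufficiently large $N$, we can thus arrange that the non-ordinary agents form a fraction less than $\varepsilon$ of the population.

Let $a^\star$ be the plan that spends $\eta$ on the favored leader of each unit $(k,g)$ in campaign $k$. A plan $a_1$ *guesses* the sign $\xi_{k,g}$ by naming the leader on which it spends more in campaign $k$, with ties resolved as $+$.

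**Lemma 5.** If $a_1$ makes $Z$ wrong guesses, then

$$S_1(a_1,a^\star)<\frac12-\frac{Z\eta^2}{512H}+\varepsilon.$$

*Proof.* Start the chain at a uniform ordinary agent, and denote the resulting share by $S_1^\circ$. Then $|S_1-S_1^\circ|<\varepsilon$. In this proof, $\bar G_j$ refers to this law and to the profile $(a^\star,a^\star)$.

Agent $n_{k+1}$ is either ordinary or in a unit of a later period, so it lies outside unit $(k,g)$. It reaches a leader of that unit after $h+2\le\tau/2$ jumps. By Chebyshev's inequality, the probability of doing so is

$$\alpha=\mathbb P(\mathrm{Poisson}(\tau)\ge h+2)\ge1/2.$$

Given $n_{K+1},\dots,n_{k+1}$, agent $n_k$ is therefore the favored leader with probability $\alpha(\frac12+\Delta)$. It is the other leader with probability $\alpha(\frac12-\Delta)$. Any other given agent has probability at most $\max\{e^{-\tau},1/D\}\le\alpha(\frac12-\Delta)$.

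At $(a^\star,a^\star)$, every $y_k$ equals $1/2$. The product in (4) has the same law in all groups, and it is at least $(1+2\eta)^{-K}\ge1/2$. The favored slots of campaign $k$ thus have a common weight $\bar G_j=\Gamma_k\ge1/(16H)$. With $\mu_k=\Gamma_k/(1+2\eta)$, every other slot of that campaign satisfies

$$\bar G_j\le\Gamma_k\frac{1-2\Delta}{1+2\Delta}\le(1-2\eta)\mu_k.$$

Let $\delta=a_1-a^\star$. Its entries have a nonpositive sum in each campaign. Lemma 2 with $\Lambda=\infty$ then gives

$$\frac12-S_1^\circ(a_1,a^\star)\ge\sum_{j=(k,n)}\big[\mu_k\delta_j-\bar G_j\log(1+r_j)\big].$$

At a favored slot, the summand equals $\Gamma_k(r_j-\log(1+r_j))$. This is nonnegative, and it is at least $\Gamma_kr_j^2/2$ when $r_j\le0$. At any other slot, $r_j=\delta_j\ge0$ and the summand is at least $2\eta\mu_k\delta_j$.

After a wrong guess, either the favored leader receives at most $\eta/2$, so that $r_j\le-\eta/4$, or the other leader receives at least $\eta/2$. In both cases, the unit contributes at least $\eta^2/(512H)$. ∎

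**Lemma 6.** Consider a randomized adaptive procedure that uses at most $Q/K$ chains, or at most $\tau Q/16$ interviews. On the random network above, its plan makes at least $HK/4$ wrong guesses in expectation.

*Proof.* Reveal the whole construction except the signs, parities and switches. An interview discloses at most two switches. Any $h-1$ switches of a ladder are independent and uniform, whatever its parity. The answers can thus be simulated with fair coins, reading the parity of a ladder only when its last switch is requested. Since $h\ge\tau/8$, the interviews read at most $Q$ parities.

A chain visits at most one ladder per period, so $Q/K$ chains can also be simulated by reading at most $Q$ parities. It therefore suffices to treat procedures that adaptively read at most $Q$ distinct parities.

Within a unit, these readings are draws without replacement. Since $Q/(D-Q)\le\Delta$, each new reading equals $+1$ with conditional probability in $[\frac12-2\Delta,\frac12+2\Delta]\subset[\frac14,\frac34]$, under either sign. The Kullback–Leibler divergence between two such Bernoulli laws is at most $(4\Delta)^2/(3/16)\le86\Delta^2$.

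Let $\mathbb P_\xi$ be the law of the transcript given all the signs. Let $\xi'$ differ from $\xi$ only at unit $(k,g)$, and let $Q_{k,g}$ count the readings in that unit. The chain rule gives

$$\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi'})\le86\Delta^2\,\mathbb E_\xi Q_{k,g}.$$

Average over $\xi$ and over the $HK$ units. By the inequalities of Pinsker and Jensen, the mean total variation distance is at most $\sqrt{43\Delta^2Q/(HK)}=1/2$. The two error probabilities of a test sum to at least one minus this distance. The mean probability of a wrong guess is therefore at least $1/4$. ∎

We now drop the assumption $K\varepsilon\le\varepsilon_0$ and define

$$M=B\min\Big\{\frac{\sqrt K}{\varepsilon^{3/2}},\ \frac1{\varepsilon^2}\Big\}.$$

**Theorem 3.** Let $B\ge1$, $K\ge1$, $\tau\ge8$ and $0<\varepsilon\le\varepsilon_0$, and let $N$ be sufficiently large. Take $x^0_n=1/2$, $\lambda_1=\lambda_2=0$ and $w_K=1$. There are budgets per campaign, equal for the two firms and totaling $B/2$ for each, with the following property.

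Suppose that Firm 1 chooses $a_1$ by any randomized adaptive procedure using at most $cM$ chains, or at most $cK\tau M$ interviews. Then there are graphs $L_1,\dots,L_K$ with interaction rate at most $\tau$, and a fixed plan $a_2$, such that

$$\mathbb ES_1(a_1,a_2)<\tfrac12-\varepsilon,$$

although an informed firm can secure $1/2$. For $K=1$, this is an instance of the game of [1].

*Proof.* Suppose that $K\varepsilon\le\varepsilon_0$. By (11), Lemma 6 applies when $c$ is small enough. Lemma 5 then shows that the mean share over the random network is less than

$$\frac12-\frac{K\eta^2}{2048}+\varepsilon\le\frac12-\varepsilon.$$

Some realization of the network satisfies the same bound, and we take $a_2=a^\star$.

Suppose now that $K\varepsilon>\varepsilon_0$. Put $K'=\lfloor\varepsilon_0/\varepsilon\rfloor$ and $b=\lfloor K/K'\rfloor$. Divide the last $bK'$ periods into $K'$ blocks of length $b$. Keep the graph constant within each block, and give a positive budget only to the first campaign of each block. The earlier periods have no links and no budget.

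This is a game with $K'$ campaigns and interaction rate $b\tau$, to which the construction applies. A chain still visits at most one ladder per block. The first case gives the threshold $cB\sqrt{K'}\varepsilon^{-3/2}$ for chains, and $K'b\tau$ times that order for interviews. Since $K'\ge\varepsilon_0/(2\varepsilon)$ and $K'b\ge K/2$, the claim follows. ∎

## IV. Performance analysis

### A. The optimal survey size

Fix $B$, $K$ and $\tau$. Let $m^\star$ be the least number of chains with which $\mathbb ER\le\varepsilon$ can be guaranteed in every instance of Section II with these parameters, for every $N$. Define $I^\star$ in the same way for interviews.

**Corollary 1.** For $B\ge1$, $\tau\ge8$ and $0<\varepsilon\le\varepsilon_0$,

$$cM\le m^\star\le CM\log^2(K/\varepsilon),\qquad cK\tau M\le I^\star\le CK\tau M\log^2(K/\varepsilon).$$

The logarithmic factors can be removed when $K\varepsilon\log^4(K/\varepsilon)\le1$. In particular, for one campaign,

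$$m^\star=\Theta\big(B/\varepsilon^{3/2}\big),\qquad I^\star=\Theta\big(\tau B/\varepsilon^{3/2}\big).$$

*Proof.* In the games of Theorem 3, (2) gives $R(a)\ge\frac12-S_1(a_1,a_2')$ for every $a_2'$. This proves the lower bounds.

By Theorem 2, the expected error is at most $\varepsilon/2$ for either of the choices

$$m=\Big\lceil CB\Big(\frac{\sqrt K}{\varepsilon^{3/2}}+\frac K\varepsilon\log^2\frac K\varepsilon\Big)\Big\rceil,\qquad m=\Big\lceil\frac{CB}{\varepsilon^2}\log\frac K\varepsilon\Big\rceil,$$

with $C$ large. Use the first when $K\varepsilon\le1$, and the second otherwise. In the first choice, the ratio of the second term to the first is $\sqrt{K\varepsilon}\log^2(K/\varepsilon)$. This gives the claims about $m^\star$.

By the Poisson tail bound, the $m$ chains need more than $mK(1+2\tau)$ interviews with probability at most $e^{-m/3}\le\varepsilon/2$. In that event, stop the survey and output the zero plans, whose error is at most $1$. ∎

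The firms do not need to share a survey. Let $V$ be the saddle value of $W$. By (2), every profile $a$ satisfies

$$\min_{a_2'}W(a_1,a_2')\ge V-R(a),\qquad\max_{a_1'}W(a_1',a_2)\le V+R(a).$$

If each firm plays its part of the NE of its own sampled game, the error of the resulting profile is thus at most the sum of the two errors. When the costs vanish, the first inequality is a guarantee on market share. It holds even against a rival that knows the network, sees the survey and reacts between campaigns, since any such behavior produces some plan in $\mathcal A_2$.

### B. Surveying versus broadcasting

Let $K=1$, and let $a^{\mathrm{UBA}}$ be the profile of uniform budget allocations, assumed feasible with $u_1(a^{\mathrm{UBA}})>0$. The GoT of [1] is the relative increase in $u_1$ when Firm 1 switches to a best response. By Theorem 1, a sampled best response with $m\ge B_1$ has an expected relative increase of at least

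$$\mathrm{GoT}-\frac{3(B_1/m)^{2/3}}{u_1(a^{\mathrm{UBA}})}.$$

The GoT can remain large when $B\ll N$. Take an integer $B_1$ and $B_1$ disjoint stars, whose followers listen to their leader with weight $\tau/T$. Let the initial opinions be $1/2$ and the costs be zero. As $N$ grows with the budgets fixed, broadcasting has a vanishing effect. One unit on each leader, by contrast, raises the share by $(1-e^{-\tau})/4$ in the limit. With $B_1=10$, a survey of $10^4$ chains forfeits at most $0.03$ of the market in expectation, on this or any other network.

The bounds also price the information. Suppose that a chain costs $\gamma$ units of utility, that $B\ge1$ and $\tau\ge8$, and that $\gamma B$ is small. By Corollary 1, among surveys of predetermined size, the least worst-case sum of survey cost and equilibrium error has order $(\gamma B)^{2/5}$. It is attained with about $B(\gamma B)^{-3/5}$ chains.

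## V. Conclusion

In the marketing duopoly of [1], the network data needed for a given additive accuracy is proportional to the budget and does not grow with the population. Referral chains attain the optimal worst-case order $B/\varepsilon^{3/2}$. For $K$ campaigns on a changing graph, the number of chains grows like $\sqrt K$ until $K$ reaches the order $1/\varepsilon$. It then levels off at $B/\varepsilon^2$, up to logarithms.

Three questions remain open. The logarithmic gap for large $K$ has not been closed. The dependence on $K$ in the lower bound uses a changing graph, and a fixed graph might be easier to learn. Finally, we have assumed truthful answers, although consumers who expect a discount may have reason to misreport whom they listen to.
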